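# Lower bounds for learning very simple grammars: the alphabet size in the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokomori's algorithm for identifying very simple grammars updates its conjecture in time about $N^{k+1}$, where $k$ is the alphabet size and $N$ is the length of the data. We ask how far such exponents can be reduced. We construct very simple grammars with three nonterminals and $k-6$ free integer parameters in which one string tests whether a prescribed linear form in the parameters lies in an *arbitrary* prescribed set.

Assuming that Learning With Errors is exponentially hard for circuits, every algorithm that predicts membership in very simple languages in time $2^{k^{O(1)}}N^{g(k)}$ has $g(k)=\Omega(k/\log k)$, whatever hypotheses it uses. Here $N$ bounds the target size and the example lengths, and enumeration achieves $g(k)=k+O(1)$. Without any assumption, statistical query learning has complexity $N^{\Omega(k)}$ for each fixed $k\ge7$.

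On positive data, the algorithm as published in 2003 can be forced to make $\Omega(\nu^{k-6})$ prediction errors on targets of size $\nu$, for each fixed $k\ge 7$. Under the Exponential Time Hypothesis, its update procedure has no implementation running in time $f(k)N^{o(k)}$ with $f$ computable.

*Keywords:* Very simple grammars; Grammatical inference; Lower bounds; Prediction errors

## 1. Introduction

A grammar in Greibach normal form is *very simple* if each terminal symbol occurs in exactly one rule. Once the lengths of the rules are known, each string has at most one possible derivation tree, and the rules can be read off the trees. The algorithm *IA* of Yokomori [17] exploits this by searching through the possible rule lengths. With $k$ terminal symbols, the search contributes an exponent of about $k$ to the update time.

The closing section of [17] leaves the status of this exponent open. It asks whether the worst case of the search actually arises, and whether learning can be polynomial in $k$ as well as in the other parameters. It also argues that *IA* is preferable to enumeration because it needs only $O(k)$ conjectures, against $O(\nu^k)$ for a target of size $\nu$.

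There is a natural reason to hope for an improvement. The conditions under which a string has a derivation tree are linear equations and inequalities in the rule lengths. They define a convex set, and a convex set can often be searched much faster than it can be enumerated. Moreover, Yoshinaka [19] has given an efficient learner that is allowed to be inconsistent with its data.

We show that convexity disappears once the nonterminals have to match. Our grammars $G_s$ depend on a vector $s$ of rule lengths. For every integer vector $c$ and every set $T$ of integers, we construct a string that belongs to $L(G_s)$ exactly when $\langle c,s\rangle\in T$. Its length is polynomial in the magnitudes of the numbers involved, with an exponent independent of $k$ (Theorem 3).

The main consequence concerns learners with arbitrary hypotheses that must classify a new random string after seeing labelled ones. If Learning With Errors (LWE) is exponentially hard, the best exponent for this task lies between $\Omega(k/\log k)$ and $k+O(1)$, even when a factor $2^{k^{O(1)}}$ is allowed for free (Theorem 11). For statistical query learners we prove an unconditional bound $N^{\Omega(k)}$ for each fixed $k\ge7$ (Theorem 12).

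The construction also applies to positive data. We exhibit a single string of length seven such that a learner whose very simple conjectures avoid it can be forced to make $\Omega(\nu^{k-6})$ errors (Theorem 6). The algorithm of [17] is such a learner on our examples, so its worst-case number of conjectures has the exponent of enumeration up to an additive constant (Corollary 8). Under the Exponential Time Hypothesis, its search cannot be replaced by one with exponent $o(k)$ (Theorem 9).

## 2. Definitions

### 2.1. Basic definitions and notations

The empty string is $\lambda$, the length of $w$ is $len(w)$, and $\mathbb N=\{0,1,2,\ldots\}$. Logarithms have base 2. A nonempty word is *primitive* if it is not a power of a shorter word. We use two standard facts [11]: commuting words are powers of a common word, and each nonempty word is a power of exactly one primitive word.

A *very simple grammar* $G=(V_N,\Sigma,P,S)$ has, for each $a\in\Sigma$, exactly one rule $A\to a\alpha$, where $A\in V_N$ and $\alpha\in V_N^*$. It has no other rules. We write $\mathrm{lhs}(a)=A$ and call $len(\alpha)$ the *arity* of $a$. As in [17], the *size* of $G$ is the sum of $len(\alpha)+3$ over all rules. Throughout, $k=|\Sigma|$.

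For $\gamma,\gamma'\in V_N^*$ and $w\in\Sigma^*$, we write $\gamma\cdot w=\gamma'$ if there is a leftmost derivation $\gamma\Rightarrow^*w\gamma'$. There is at most one such $\gamma'$. We think of $\gamma$ as a stack with its top on the left. Thus $w\in L(G)$ if and only if $S\cdot w=\lambda$. We say that $G$ *generates* a set $R$ if $R\subseteq L(G)$.

### 2.2. Learning criteria

A *positive presentation* of $L$ is an infinite sequence whose set of members is $L$. A learner outputs a conjecture after each member. It makes an *implicit error of prediction* when the next member is not generated by its current conjecture [13,17]. An *equivalence query* proposes a language and, if the proposal is wrong, receives a string on which it differs from the target.

A *predictor with running time $t(k,N)$* is a randomized algorithm for the following task. It is given $\Sigma$ and $N$. There are an unknown very simple grammar $G$ of size at most $N$ and an unknown distribution on strings of length at most $N$. The algorithm may draw independent strings labelled by membership in $L(G)$. Within $t(k,N)$ steps, it must guess the label of one further independent string, and it must be right with probability at least $2/3$.

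Nothing is assumed about how a predictor represents its knowledge. By the standard conversions (see [1]), PAC learners, equivalence query learners and online learners with few mistakes of both kinds all yield predictors with polynomial overhead, provided that their hypotheses can be evaluated efficiently.

A *statistical query* of tolerance $\tau$ is a function $\varphi$ from labelled strings to $[0,1]$. It is answered by the expectation of $\varphi$, up to an additive error of at most $\tau$ [8].

### 2.3. Hardness assumptions

The Exponential Time Hypothesis (ETH) says that 3-SAT has no algorithm with running time subexponential in the number of variables. Under ETH, the existence of a $d$-clique in an $m$-vertex graph cannot be decided in time $f(d)m^{o(d)}$ for any computable $f$ [6]. This problem is also W[1]-complete with parameter $d$.

The LWE problem [14] has a dimension $m$, a modulus $q$ and a noise distribution $\chi$. A secret $z\in\mathbb Z_q^m$ is chosen uniformly. An *LWE sample* is a pair $(u,\langle u,z\rangle+\eta \bmod q)$, where $u\in\mathbb Z_q^m$ is uniform and $\eta$ is drawn from $\chi$. A circuit *breaks* LWE if its acceptance probabilities on independent LWE samples and on independent uniform pairs differ by at least $1/6$. The number of samples is limited only by the size of the circuit.

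We call parameters $q(m),\chi(m)$ *admissible* if $8\le q\le m^{O(1)}$ and $\chi$ is supported on integers of absolute value less than $q/8$. We use two assumptions.

* *Polynomial hardness.* For some admissible parameters, the least size of a circuit breaking LWE is $m^{\omega(1)}$.
* *Exponential hardness.* For some admissible parameters and some $\delta>0$, that size exceeds $2^{\delta m}$ for all large $m$.

A usual candidate for both is a prime $q$ near $m^3$ with rounded Gaussian noise of standard deviation $m$. Truncating this noise at $q/8$ changes it by only $2^{-\Omega(m^4)}$ in statistical distance.

## 3. Very simple grammars that test linear forms

### 3.1. The grammars

Fix integers $n\ge d\ge1$, and put

$$\Sigma_d=\{\bar a,\bar b,a,b,e,x_0,\ldots,x_d\},\qquad \Delta=\{s\in\mathbb N^{d+1}\mid s_0+\cdots+s_d=n\}.$$

Thus $k=d+6$ and $|\Delta|=\binom{n+d}{d}$. For $s\in\Delta$, let $G_s$ have the rules

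$$\begin{array}{lll}
S\to\bar aSA,\qquad & S\to\bar bSB,\qquad & S\to x_iS(AB)^{s_i}\quad(0\le i\le d),\\
A\to aS, & B\to bS, & S\to e.
\end{array}$$

This is a very simple grammar of size $2n+4k+1$.

The strings $\bar a,\ \bar b,\ x_i,\ ea,\ eb$ are called *commands*, and a sequence of commands is a *program*. In $G_s$, the first three kinds of command push symbols beneath $S$. The last two pop $A$ and $B$, respectively.

We will also run programs in grammars proposed by a learner. Let $H$ be a very simple grammar with start symbol $S$ whose alphabet contains $\Sigma_d$. Suppose that $S\to e$ is a rule and that $\bar a,\bar b,x_0,\ldots,x_d$ have left-hand side $S$. A program $\pi$ *takes $\gamma$ to $\gamma'$* if $S\gamma\cdot\pi=S\gamma'$. It *fails on $\gamma$* if there is no such $\gamma'$.

Every command begins with a letter whose left-hand side is $S$. Hence $\pi_1\pi_2$ takes $\gamma$ to $\gamma'$ exactly when $\pi_1$ takes $\gamma$ to some word that $\pi_2$ takes to $\gamma'$. Also,

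$$\pi e\in L(H)\iff \pi\text{ takes }\lambda\text{ to }\lambda. \tag{1}$$

Let $\alpha,\beta$ be nonempty words of nonterminals. We say that $H$ *realizes $s\in\Delta$ with $(\alpha,\beta)$* if the following hold.

**(R1)** $H$ has the rules $S\to e$, $S\to\bar aS\alpha$, $S\to\bar bS\beta$, and $S\to x_iS(\alpha\beta)^{s_i}$ for $0\le i\le d$.

**(R2)** The command $ea$ takes $\gamma$ to $\gamma'$ if and only if $\gamma=\alpha\gamma'$. The command $eb$ takes $\gamma$ to $\gamma'$ if and only if $\gamma=\beta\gamma'$.

The grammar $G_s$ realizes $s$ with $(A,B)$. The grammar $G_s^\circ$ obtained from it by identifying $B$ with $A$ realizes $s$ with $(A,A)$.

### 3.2. Test strings

For $j\in\mathbb Z$, put $W_j=\alpha\beta$ if $j$ is even and $W_j=\beta\alpha$ if $j$ is odd.

**Lemma 1.** *Let $\ell(s)=\langle c,s\rangle+t$ have integer coefficients with $|c_i|\le C$, where $C\ge1$ is an integer, and let $j\in\mathbb Z$. There is a program $[\ell]_j$ of length $O(Cn+|t|)$ that behaves as follows in every grammar realizing any $s\in\Delta$.*

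(i) *If $\ell(s)\ge0$, it takes every $\gamma$ to $W_j^{\ell(s)}\gamma$.*

(ii) *If $\ell(s)<0$, it removes the prefix $W_j^{-\ell(s)}$, and it fails on words without this prefix.*

**Proof.** Define the following programs.

| | $\mathrm{push}_j$ | $\mathrm{pop}_j$ | $X_{i,j}$ |
|---|---|---|---|
| $j$ even | $\bar b\,\bar a$ | $ea\,eb$ | $x_i$ |
| $j$ odd | $\bar a\,\bar b$ | $eb\,ea$ | $\bar a\,x_i\,ea$ |

The program $\mathrm{push}_j$ prepends $W_j$. The program $\mathrm{pop}_j$ removes a prefix $W_j$, and fails if there is none. The program $X_{i,j}$ prepends $W_j^{s_i}$. For odd $j$, this follows from $(\alpha\beta)^{s_i}\alpha=\alpha(\beta\alpha)^{s_i}$.

On $\Delta$ we have $\ell(s)=\sum_i(c_i+C)s_i+t'$, where $t'=t-Cn$ and every $c_i+C$ is nonnegative. Let $[\ell]_j$ be

$$X_{0,j}^{c_0+C}\cdots X_{d,j}^{c_d+C},$$

followed by $\mathrm{push}_j^{\,t'}$ if $t'\ge0$ and by $\mathrm{pop}_j^{-t'}$ otherwise. The first part prepends $W_j^{\ell(s)-t'}$, so (i) and (ii) follow. The length is at most $8C(d+1)+4|t'|$, and $d\le n$. □

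Consider applying $W_j^{2(y-j)}$ for successive values of $j$, where a negative exponent means popping. While $j<y$, shorter and shorter runs are pushed. Once $j>y$, longer and longer runs are popped. The next lemma says that the two halves match, wherever the integer $y$ lies.

**Lemma 2.** *Let $M\ge1$ and $0\le y\le M$ be integers. There are words $\Gamma_{-M-1},\ldots,\Gamma_M$, with $\Gamma_{-M-1}=\lambda$, such that for $-M\le j\le M$:*

(i) *if $j<y$, then $\Gamma_j=W_j^{2(y-j)}\Gamma_{j-1}$;*

(ii) *if $j=y$, then $\Gamma_j=\Gamma_{j-1}$, and this word begins with $W_{j-1}$;*

(iii) *if $j>y$, then $\Gamma_{j-1}=W_j^{2(j-y)}\Gamma_j$.*

**Proof.** For $-M\le j<y$, define $\Gamma_j$ by (i). For $y\le j\le M$, define $\Gamma_j=\Gamma_{2y-1-j}$. This is legitimate because $-M-1\le 2y-1-j\le y-1$.

Then $\Gamma_y=\Gamma_{y-1}$. Since $y-1\ge-M$, this word begins with $W_{y-1}^2$, which proves (ii).

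For $j>y$, put $i=2y-j$. Then $-M\le i<y$, and $i$ has the same parity as $j$. Therefore

$$\Gamma_{j-1}=\Gamma_i=W_i^{2(y-i)}\Gamma_{i-1}=W_j^{2(j-y)}\Gamma_j.\qquad\square$$

Only at the turning point $j=y$ does step $j$ neither push nor pop. We can therefore perturb step $j$ in a way that is harmless for all other values of $y$.

**Theorem 3.** *Let $c\in\mathbb Z^{d+1}$ with $|c_i|\le C$, where $C\ge1$ is an integer, and let $T\subseteq\mathbb Z$. There is a string $w(c,T)\in\Sigma_d^*$ of length $O(C^2n^2)$ such that, for every $s\in\Delta$ and every $H$ realizing $s$ with $(\alpha,\beta)$:*

(i) *if $\alpha\beta\ne\beta\alpha$, then $w(c,T)\in L(H)$ if and only if $\langle c,s\rangle\in T$;*

(ii) *if $\alpha\beta=\beta\alpha$, then $w(c,T)\in L(H)$.*

*In particular, $w(c,T)\in L(G_s)$ if and only if $\langle c,s\rangle\in T$. The string can be computed from $c$ and $T\cap[-Cn,Cn]$ in time polynomial in $Cn$.*

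**Proof.** Put $M=2Cn$ and $y(s)=\langle c,s\rangle+Cn$, so that $0\le y(s)\le M$ on $\Delta$. Let $\varepsilon_j=1$ if $0\le j\le M$ and $j-Cn\notin T$, and let $\varepsilon_j=0$ otherwise. Regarding $y$ as an affine form, define

$$\sigma_j=[\,y-j-\varepsilon_j\,]_j\;[\,y-j+\varepsilon_j\,]_j,\qquad \rho_j=[\,2(j-y)\,]_j,$$

$$w(c,T)=\sigma_{-M}\,\sigma_{-M+1}\cdots\sigma_M\;\rho_M\,\rho_{M-1}\cdots\rho_{-M}\;e.$$

This string does not depend on $s$. It consists of $3(2M+1)$ programs from Lemma 1, each of length $O(Cn)$, and one further letter. This gives the bounds on length and time.

Now fix $s$ and $H$, write $y=y(s)$, and take the words $\Gamma_j$ of Lemma 2. We examine the action of $\sigma_j$ on $\Gamma_{j-1}$.

*Case 1: $j<y$.* Both exponents in $\sigma_j$ are nonnegative, and their sum is $2(y-j)$. By Lemma 2(i), $\sigma_j$ takes $\Gamma_{j-1}$ to $\Gamma_j$.

*Case 2: $j>y$.* Both exponents are nonpositive, and their sum is $-2(j-y)$. By Lemma 2(iii), $\sigma_j$ again takes $\Gamma_{j-1}$ to $\Gamma_j$.

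*Case 3: $j=y$ and $\varepsilon_j=0$.* Both exponents are zero, and $\Gamma_{j-1}=\Gamma_j$.

*Case 4: $j=y$ and $\varepsilon_j=1$.* The first half of $\sigma_j$ tries to remove $W_j$ from a word beginning with $W_{j-1}$. These two words have the same length. If $\alpha\beta\ne\beta\alpha$, they differ and $\sigma_j$ fails. Otherwise $W_j$ is removed and then restored, giving $\Gamma_j$.

By Lemma 2, $\rho_j$ always takes $\Gamma_j$ to $\Gamma_{j-1}$. So the whole program takes $\lambda$ to $\lambda$, unless $\varepsilon_y=1$ and $\alpha\beta\ne\beta\alpha$, in which case it fails. Finally, $\varepsilon_y=1$ means that $\langle c,s\rangle\notin T$. The theorem follows from (1). □

We call $w(c,T)$ the *test* for the condition $\langle c,s\rangle\in T$, and say that $s$ *passes* it if the condition holds.

### 3.3. A sample that forces the construction

Let $R_0$ be the list

$$e,\qquad \bar a\,ea\,e,\qquad r_0,\ \ldots,\ r_d,\qquad \bar b\,eb\,e,$$

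where $r_i=x_ix_{i+1}\cdots x_d\,x_0\cdots x_{i-1}\,(ea\,eb)^n\,e$. Also let

$$w^-=\bar b\,\bar a\,eb\,ea\,e.$$

By (1), every $G_s$ and every $G_s^\circ$ generates $R_0$, and no $G_s$ generates $w^-$.

**Lemma 4.** *Let $H$ be a very simple grammar that generates $R_0$.*

(i) *If $\mathrm{lhs}(a)\ne\mathrm{lhs}(b)$, then $w^-\notin L(H)$.*

(ii) *If $w^-\notin L(H)$, then $H$ realizes some $s\in\Delta$ with a pair $(\alpha,\beta)$ such that $\alpha\beta\ne\beta\alpha$.*

**Proof.** Each of $e,\bar a,\bar b,x_0,\ldots,x_d$ begins a string of $R_0$, so its left-hand side is the start symbol $S$. Since $e\in L(H)$, its rule is $S\to e$. Each of the other letters just listed begins a string whose second letter has left-hand side $S$. Their rules therefore have the form

$$S\to\bar aS\alpha,\qquad S\to\bar bS\beta,\qquad S\to x_iS\gamma_i.$$

Let $A\to a\mu$ be the rule of $a$. From $\bar a\,ea\,e\in L(H)$ we get $\alpha\cdot a=S$. Thus either $\alpha=A$ and $\mu=S$, or $\alpha=AS$ and $\mu=\lambda$. In both cases $\gamma\cdot a=S\gamma'$ holds exactly when $\gamma=\alpha\gamma'$. The same argument applies to $b$ and gives $\beta\in\{B,BS\}$, where $B=\mathrm{lhs}(b)$. This proves (R2). We have not assumed that $S,A,B$ are distinct.

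By (1) and (R2), $w^-\in L(H)$ if and only if $\alpha\beta=\beta\alpha$. If $A\ne B$, these words have different first symbols, which proves (i).

Now suppose that $\alpha\beta\ne\beta\alpha$. We claim that $\alpha\beta$ is primitive. Its length is at most four. If it were a power of one symbol, $\alpha$ and $\beta$ would commute. If it were the square of a word of length two, we would have $\alpha=\beta$. This proves the claim.

Put $P_i=\gamma_{i-1}\cdots\gamma_0$ and $Q_i=\gamma_d\cdots\gamma_i$, with $P_0=\lambda$. For $0\le i\le d$, the strings $r_i$ and $r_0$ give

$$P_iQ_i=(\alpha\beta)^n=Q_iP_i.$$

Hence each $P_i$ is a power of the primitive word $\alpha\beta$. So is $P_{d+1}=(\alpha\beta)^n$. Since $P_{i+1}=\gamma_iP_i$, we obtain $\gamma_i=(\alpha\beta)^{s_i}$ for nonnegative integers $s_i$ with sum $n$. This proves (R1). □

## 4. Bounds for learning very simple grammars

### 4.1. What enumeration achieves

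For comparison, we first record the upper bounds obtained by searching through the arities. The method is that of [17].

**Proposition 5.** (i) *There is a predictor with running time $N^{k+O(1)}$.*

(ii) *Given one positive example, a target of size $\nu$ can be identified with $O(k(\nu+1)^k)$ equivalence queries, each a very simple grammar.*

**Proof.** Let $R$ be a nonempty finite set of positive examples, and let $r$ assign arities to the letters. Read each string of $R$ as a term in Polish notation, and discard $r$ if this is impossible. Otherwise take the least equivalence relation on the letters of $R$ that relates all root labels and, for each letter $a$ and each $j$, all labels of $j$th children of nodes labelled $a$. With its classes as nonterminals, the trees define a very simple grammar $G(r,R)$ that generates $R$.

In any very simple grammar with these arities that generates $R$, the function $\mathrm{lhs}$ is constant on each class. The language of that grammar therefore contains $L(G(r,R))$.

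For (i), draw a labelled sample and try the at most $N^k$ possible arity assignments. The assignment of the target gives a grammar consistent with the sample. If there is no positive example, use the empty language. Up to renaming, there are $2^{N^{O(1)}}$ possible outputs, so $N^{O(1)}$ examples suffice [4].

For (ii), list the assignments by increasing sum, and query $G(r,R)$ for the current $r$. A negative counterexample discards $r$. A positive one discards $r$, adds a letter, or merges classes. Thus each $r$ costs $O(k)$ queries. The assignment of the target is never discarded, and it is among the first $(\nu+1)^k$. □

### 4.2. The number of implicit errors of prediction

**Theorem 6.** *Let $n\ge d\ge1$ and $E=\binom{n+d}{d}-1$.*

(i) *Let $\mathscr A$ be a deterministic learner whose conjectures are very simple grammars. Suppose that, on presentations of the languages $L(G_s)$ beginning with the list $R_0$, no conjecture from the end of that list onward generates $w^-$. Then $\mathscr A$ makes at least $E$ implicit errors on some positive presentation of some $L(G_s)$.*

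(ii) *A deterministic algorithm whose equivalence queries are very simple grammars needs at least $E$ queries for some $G_s$. This holds even if it is given $R_0$, and $w^-$ is the only negative counterexample ever returned.*

(iii) *If $d=2r$ and $n=rm^2$ with $m\ge2$, then $m^r-1$ errors or queries can be forced in (i) and (ii) using only strings of length $O(n^3)$.*

**Proof.** Suppose that we have a nonempty set $D\subseteq\Delta$ and the following tests:

* a finite set $R_1$ of tests such that $D$ consists of the vectors passing all of them;
* for each $t\in D$, a test $u_t$ passed by every member of $D$ except $t$.

We show how to force $|D|-1$ errors. Present $R_0$ and then $R_1$. Call a vector *alive* if it passes all tests presented so far. Repeat the following step $|D|-1$ times, where $H$ is the current conjecture.

If $H$ misses an earlier example, present that example again. Otherwise, by Lemma 4(ii), $H$ realizes some $t\in\Delta$ with a noncommuting pair. By Theorem 3, $t$ is alive and $u_t\notin L(H)$. Present $u_t$.

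Each step causes an error and eliminates at most one vector. Some $s$ is therefore alive throughout. All examples belong to $L(G_s)$, so the assumption on $\mathscr A$ applies at every step, and the sequence extends to a presentation of $L(G_s)$.

For equivalence queries, answer $w^-$ whenever the query generates it. Otherwise use the same step, counting $R_0\cup R_1$ among the earlier examples.

For (i) and (ii), take $D=\Delta$ and $R_1=\emptyset$. With

$$c=(0,\,1,\,n+1,\,\ldots,\,(n+1)^{d-1}),$$

the map $s\mapsto\langle c,s\rangle$ is injective on $\Delta$. Let $u_t$ test $\langle c,s\rangle\ne\langle c,t\rangle$.

For (iii), let $R_1$ consist of the tests

$$s_{2i-1}\in\{0,\ldots,m-1\},\qquad s_{2i-1}+ms_{2i}\in\{v+mv^2\mid 0\le v<m\}\qquad(1\le i\le r).$$

Together they say that $s_{2i-1}<m$ and $s_{2i}=s_{2i-1}^2$. For any such choice, the sum of $s_1,\ldots,s_d$ is at most $n$, so $|D|=m^r$. For fixed $t\in D$, let $u_t$ test

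$$\sum_{i=1}^r\bigl(s_{2i}-2t_{2i-1}s_{2i-1}\bigr)\ne-\sum_{i=1}^r t_{2i-1}^2.$$

On $D$ this says $\sum_i(s_{2i-1}-t_{2i-1})^2\ne0$, that is, $s\ne t$. All coefficients have absolute value at most $2m$, so the tests have length $O(m^2n^2)=O(n^3)$. □

To apply this to *IA*, we need only the following parts of its specification [17, Sections 3.5 and 4.2].

**(Y1)** The conjecture is retained if it generates the new example. Otherwise it is replaced by the result of **Consistent**$(R)$, where $R$ is the set of examples so far. This result is a very simple grammar over the letters of $R$ that generates $R$.

**(Y2)** **Consistent**$(R)$ first divides the letters into classes. All initial letters of strings in $R$ go into one class. Two letters share a class only if they have the same left-hand side in every very simple grammar generating $R$. If some very simple grammar generates $R$ while giving different classes different left-hand sides, then such a grammar is returned.

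The last case is what [17] calls a *good* set of candidate rules.

**Lemma 7.** *If $R_0\subseteq R\subseteq L(G_s)$, then the result of* **Consistent**$(R)$ *has $\mathrm{lhs}(a)\ne\mathrm{lhs}(b)$.*

**Proof.** All letters other than $a$ and $b$ begin strings of $R_0$, so they share a class. Since $G_s$ generates $R$, the remaining classes are $\{a\}$ and $\{b\}$. The grammar $G_s$ gives these three classes different left-hand sides. By (Y2), so does the result. □

**Corollary 8.** *Let $k\ge7$ and $n\ge k-6$. Every deterministic algorithm satisfying (Y1) and (Y2) makes at least*

$$\binom{n+k-6}{k-6}-1$$

*implicit errors on some positive presentation of a target with $k$ letters and size $\nu=2n+4k+1$. For fixed $k$, this is $\Omega(\nu^{k-6})$.*

**Proof.** The last string of $R_0$ contains the new letter $\bar b$, so it causes a call of **Consistent**. From then on, Lemmas 7 and 4(i) show that no conjecture generates $w^-$. Apply Theorem 6(i). □

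In particular, the error bounds $O(k)$ and $O(\nu)$ in Lemma 18 and Theorem 19 of [17] both fail at $k=8$. The proof given there infers that the chosen rule lengths stay the same when the solution set of the length equations stays the same. Our tests force a change from one solution to another.

### 4.3. Time for updating a conjecture

**Theorem 9.** *Consider the following problems for a set $R$ of total length $N$ over $k$ letters, promised to be contained in a very simple language.*

(i) *Given also a string $w$ of length seven, decide whether some very simple grammar generates $R$ but not $w$.*

(ii) *Compute a grammar meeting the specification of* **Consistent**$(R)$ *in (Y1) and (Y2).*

*Both are W[1]-hard with parameter $k$. Under ETH, neither can be solved in time $f(k)N^{o(k)}$ for any computable $f$.*

**Proof.** Take a graph without loops on $\{0,\ldots,m-1\}$ and an integer $d\ge2$, and put $n=dm$. Let $R$ consist of $R_0$ and the tests

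$$s_i\in\{0,\ldots,m-1\}\qquad(1\le i\le d),$$

$$s_i+ms_j\in\{u+mv\mid u\text{ and }v\text{ are adjacent}\}\qquad(1\le i<j\le d).$$

This set is computable in polynomial time, with $k=d+6$ and $N=O(d^4m^4)$. By Theorem 3(ii), every $G_s^\circ$ generates $R$, so the promise holds. Some $s\in\Delta$ passes all the tests exactly when the graph has a $d$-clique.

If $s$ passes, then $G_s$ generates $R$ but not $w^-$. Conversely, a very simple grammar that generates $R$ but not $w^-$ yields a passing vector, by Lemma 4(ii) and Theorem 3(i). This reduces the clique problem to (i).

If there is a clique, Lemma 7 shows that the result of **Consistent**$(R)$ has $\mathrm{lhs}(a)\ne\mathrm{lhs}(b)$. Conversely, a result with this property omits $w^-$ by Lemma 4(i), so there is a clique. This reduces the clique problem to (ii). The theorem now follows from the facts in Section 2.3. □

### 4.4. Learners with arbitrary hypotheses

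We now remove all restrictions on the conjectures. We pack an LWE secret into the rule lengths and let Theorem 3 perform the decryption.

**Lemma 10.** *Fix admissible LWE parameters. For $m\ge2$ and $1\le d\le m$, there is $N=m^{O(m/d)}$ with the following property. A predictor with running time $t$ yields a circuit of size $(N\,t(d+6,N))^{O(1)}$ that breaks LWE in dimension $m$.*

**Proof.** Put

$$r=\lceil m/d\rceil,\qquad K=mq^2,\qquad C=K^r,\qquad n=dK^r.$$

Represent residues by $0,\ldots,q-1$. Pad vectors of length $m$ with zeros, and index their coordinates by pairs $(i,j)$ with $1\le i\le d$ and $0\le j<r$. For a secret $z$ and a vector $u$, define

$$s_i=\sum_{j<r}z_{ij}K^j,\qquad c_i(u)=\sum_{j<r}u_{ij}K^{r-1-j}\qquad(1\le i\le d).$$

Put $s_0=n-s_1-\cdots-s_d$ and $c_0(u)=0$. Then $s\in\Delta$ and $0\le c_i(u)\le C$.

Expand $\langle c(u),s\rangle$ formally in powers of $K$. Each coefficient contains at most one product for each coordinate of $z$, so it is at most $m(q-1)^2<K$. There are therefore no carries. The base-$K$ digit in position $r-1$ is exactly the integer $\langle u,z\rangle$.

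For $v\in\mathbb Z_q$, let $T_v$ be the set of nonnegative integers whose digit in position $r-1$, reduced modulo $q$, is at cyclic distance less than $q/4$ from $v$. By Theorem 3,

$$w(c(u),T_v)\in L(G_s)\iff \langle u,z\rangle\text{ is at cyclic distance less than }q/4\text{ from }v. \tag{2}$$

Choose $N=\Theta(d^2K^{4r})$ large enough to bound the lengths of these strings and the size of $G_s$. Since $r\le2m/d$, we have $N=m^{O(m/d)}$. Each string can be computed from $(u,v)$ in time $N^{O(1)}$.

Given a pair $(u,v)$, choose a uniform bit $\xi$ and form the example

$$w\bigl(c(u),\,T_{v+\xi\lfloor q/2\rfloor}\bigr)\quad\text{with label }1-\xi.$$

Run the predictor on examples formed in this way, withholding the label of one further example. Stop it after $t(d+6,N)$ steps, taking its guess to be 0 if it has made none. Accept if the guess equals the withheld label.

Suppose that the pairs are LWE samples. The cyclic distance from $\langle u,z\rangle$ to $v+\xi\lfloor q/2\rfloor$ is less than $q/8$ when $\xi=0$. It exceeds $\lfloor q/2\rfloor-q/8\ge q/4$ when $\xi=1$. By (2), every label agrees with $L(G_s)$. For fixed $z$, the examples are independent and identically distributed. We therefore accept with probability at least $2/3$.

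Suppose instead that the pairs are uniform. Then $(u,v+\xi\lfloor q/2\rfloor)$ is independent of $\xi$. The withheld label is independent of everything the predictor sees, so we accept with probability $1/2$.

This computation can be carried out by a circuit of the stated size. By averaging, its random bits can be fixed while retaining a difference of at least $1/6$. □

**Theorem 11.** (i) *If LWE is polynomially hard, no predictor for very simple grammars runs in time polynomial in $N$ and $k$.*

(ii) *Suppose that LWE is exponentially hard. If a predictor runs in time $f(k)N^{g(k)}$, where $f(k)\ge2^k$ and $g(k)\ge1$, then*

$$g(k)=\Omega\!\left(\frac{k}{\log\log f(k)}\right).$$

*In particular, $f(k)\le2^{k^{O(1)}}$ implies $g(k)=\Omega(k/\log k)$, and a bounded exponent $g$ requires $f(k)\ge2^{2^{\Omega(k)}}$.*

**Proof.** For (i), apply Lemma 10 with $d=m$. Then $N$ and $k$ are polynomial in $m$.

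For (ii), let $k\ge12$, $d=k-6$ and $m=\lceil\log f(k)\rceil^2$. Then $k/2\le d\le m$ and $\log f(k)\le\sqrt m$. The logarithm of the circuit size in Lemma 10 is

$$O\!\left(\sqrt m+g(k)\,\frac mk\,\log m\right).$$

For all large $k$, it must exceed $\delta m$. Since $\sqrt m=o(m)$, we obtain $g(k)=\Omega(k/\log m)$. Finally, $\log m=O(\log\log f(k))$. □

In Theorem 11 the alphabet grows. The next bound holds for each fixed alphabet and needs no assumption.

**Theorem 12.** *Let $k=d+6\ge7$, and let $p$ be an odd prime. There are $N=O(d^2p^4)$, a distribution on strings of length at most $N$, and a family of $p^d$ very simple grammars of size at most $N$ over $k$ letters with the following property.*

*Suppose that an algorithm, which may know the distribution, makes at most $Q$ statistical queries of tolerance $\tau$. Suppose also that, for every target in the family, it outputs with probability at least $1/2$ a hypothesis of any form with error at most $1/4$. Then*

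$$\frac{Q}{4\tau^2}+36\ \ge\ \frac{p^d}{2}.$$

*Thus, for fixed $k$ and growing $p$, we have $Q/\tau^2=\Omega(N^{(k-6)/4})$.*

**Proof.** Put $n=d(p-1)$, and take the grammars $G_s$ with $0\le s_1,\ldots,s_d<p$. Let $F$ be the set of nonzero squares modulo $p$. Choose $c_1,\ldots,c_d,v$ independently and uniformly from $\{0,\ldots,p-1\}$, and put $c_0=0$. The random string $w$ is the test for

$$(\langle c,s\rangle+v)\bmod p\in F.$$

Its length is $O(d^2p^4)$. Let $h_s(c,v)\in\{0,1\}$ be its label under $G_s$. The mean of $h_s$ is $\mu=(p-1)/(2p)$, which lies in $[1/3,1/2)$.

For $s\ne s'$, the pair $(\langle c,s\rangle+v,\ \langle c,s'\rangle+v)$ is uniform on $\mathbb Z_p^2$. Hence the functions $h_s-\mu$ are pairwise orthogonal, and each has squared norm at most $1/4$.

The *reference value* of a query $\varphi$ is its expectation when the label is an independent bit of mean $\mu$. Put $\psi=\varphi(w,1)-\varphi(w,0)$. Under target $G_s$, the true value differs from the reference value by $\mathbb E[\psi(h_s-\mu)]$. Since $|\psi|\le1$, Bessel's inequality gives

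$$\sum_s\bigl(\mathbb E[\psi(h_s-\mu)]\bigr)^2\le\frac14. \tag{3}$$

Let the oracle return the reference value whenever this is within tolerance, and the true value otherwise. Fix the random bits of the algorithm, and consider the run in which every answer is the reference value. By (3), this is the actual run for all but at most $Q/(4\tau^2)$ targets.

The error of the hypothesis output in this run is itself the expectation of a query. Its reference value is at least $\mu\ge1/3$. An error of at most $1/4$ requires a deviation of at least $1/12$, which by (3) occurs for at most 36 targets. So the algorithm succeeds on at most $Q/(4\tau^2)+36$ targets. Averaging over its random bits completes the proof. □

## 5. An example run

Let $d=1$ and $n=2$, so that there are seven letters and three grammars. We build a test for $s_1\ne1$. The proof of Theorem 3 needs only an affine form with values in $[0,M]$, so we may take $y=s_1$ and $M=2$. We set $\varepsilon_1=1$ and all other $\varepsilon_j=0$.

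Write $U=AB$ and $V=BA$. The table shows the stack beneath $S$ after each stage.

| Stage | Operation | $y=0$ | $y=1$ | $y=2$ |
|---|---|---|---|---|
| $\sigma_{-2}$ | $U^{2y+4}$ | $U^4$ | $U^6$ | $U^8$ |
| $\sigma_{-1}$ | $V^{2y+2}$ | $V^2U^4$ | $V^4U^6$ | $V^6U^8$ |
| $\sigma_0$ | $U^{2y}$ | $V^2U^4$ | $U^2V^4U^6$ | $U^4V^6U^8$ |
| $\sigma_1$, first half | $V^{y-2}$ | $U^4$ | fails | $U^4V^6U^8$ |
| $\sigma_1$, second half | $V^{y}$ | $U^4$ | | $V^2U^4V^6U^8$ |
| $\sigma_2$ | $U^{2y-4}$ | $\lambda$ | | $V^2U^4V^6U^8$ |

The programs $\rho_2,\ldots,\rho_{-2}$ then return both surviving stacks to $\lambda$. The resulting string is generated by $G_{(2,0)}$ and $G_{(0,2)}$. It is not generated by $G_{(1,1)}$, whose arities are the averages of theirs.

After reading $R_0$, the algorithm *IA* holds a grammar realizing one of the three values of $s_1$. The test excluding that value causes an error, and the algorithm moves to a second value. A second test causes another error. Neither test excludes any of the three vectors from the length equations, since every $G_s^\circ$ generates both tests.

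## 6. Discussion

### 6.1. Related works

The closest earlier work is that of Yokomori [17] and Yoshinaka [19]. The latter contains both positive and negative results on the efficiency of identification from positive data, including the inconsistent learner mentioned in Section 1. Fast updating does not imply fast prediction, so that learner is compatible with Theorem 11.

An erratum [18] to [17] has also appeared. Our statements about *IA* concern the 2003 text. We have not compared them with the full texts of [18,19], and claim no priority for the bare observation that its error bound fails. The contribution of Corollary 8 is the exponent $k-6$. We know of no earlier form of Theorem 3, and of no earlier lower bound on the exponent for learning very simple languages with arbitrary hypotheses.

Parameterized hardness has been studied for pattern learners by Stephan, Yoshinaka and Zeugmann [15], and for categorial grammars by Costa Florêncio and Fernau [7]. The adversary in Theorem 6 is in the style of Angluin [2]. The orthogonality argument in Theorem 12 is that of Blum et al. [3].

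Proving hardness of prediction by computing a decryption function goes back to Kearns and Valiant [9]. Klivans and Sherstov [10] applied this method to Regev's cryptosystems. The packing in Lemma 10 is Kronecker substitution, and it plays a role similar to the exchange of dimension for modulus in [5]. Vardi [16] has recently derived lower bounds for juntas and decision trees from LWE assumptions of comparable strength. What makes these methods applicable to very simple grammars is Theorem 3.

That theorem may be contrasted with a result of Nowotka and Saarela [12]: a word equation in one variable with finitely many solutions has at most three. With interleaved pushing and popping, already at $d=1$ one string can select any subset of $\{0,\ldots,n\}$.

### 6.2. Conclusions

Three nonterminals suffice for a very simple grammar to evaluate arbitrary predicates of linear forms in its rule lengths. Under exponential hardness of LWE, the exponent of enumeration is consequently optimal for prediction up to a factor $O(\log k)$, even if a factor $2^{k^{O(1)}}$ is allowed. Under polynomial hardness, the final question of [17] has a negative answer for learners that must classify both members and nonmembers. For deterministic equivalence query learning with very simple conjectures and one initial positive example, the exponent lies unconditionally between $k-6$ and $k$.

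Two questions remain open. The first is whether a standard assumption gives the bound $N^{\Omega(k)}$ for every predictor over a fixed alphabet, as Theorem 12 does for statistical queries.

The second concerns the criterion of [17], which does not charge a conjecture for generating nonmembers. Our bounds on positive data apply to learners that avoid $w^-$, including those satisfying (Y1) and (Y2), and not to all learners. In particular, they do not decide whether some other consistent and conservative learner with very simple conjectures has update time $f(k)N^{O(1)}$.
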